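# An Index Policy for Heterogeneous Multiplayer Bandits Without Messages, Leader or Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiplayer bandits with $K$ arms in which colliding players earn nothing and each player has her own arm means. The algorithms known to learn a near-optimal assignment in polynomial time exchange messages, either explicitly or encoded in collisions. We show that no such protocol is needed. It suffices that each player stays on the arm maximizing her estimated mean plus the logarithm of how often she has recently found that arm idle. This rule uses no leader, identifiers, common clock or common numbering of the arms. It loses $O(\varepsilon)$ per player and per round against the optimal assignment, and it recovers from any state. Every arrival, departure, change of means or corruption of a player's memory costs $\widetilde O(K/\varepsilon^4)$ in total, and jamming one arm for one round costs $O(1)$. The dependence on $K$ is optimal up to logarithms, and the cost of jamming is optimal up to a constant. In contrast, we show that the message-free Game-of-Thrones dynamics can need $e^{\Omega(K)}$ rounds merely to stop colliding.

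## 1 Introduction

In a multiplayer bandit, $M$ players repeatedly choose among $K$ arms, and those who choose the same arm collide and receive zero. The model describes radio devices that share channels without a controller. Channel quality depends on the device, so the realistic variant is the *heterogeneous* one, where arm $k$ has mean $\mu^m_k$ for player $m$. The players must then solve an assignment problem in which each can learn only her own row.

Boursier, Kaufmann, Mehrabian and Perchet (2020) did this efficiently with M-ETC-Elim. The players elect a leader and send her their estimates bit by bit through deliberate collisions. This requires a simultaneous start, a common numbering of the arms and a reliable collision signal.

Their experiments include two competitors that send no messages. Selfish-UCB is a plain index policy, but it performs very poorly on one of their two instances. Game of Thrones (GoT; Bistritz and Leshem, 2018, 2021) does reach the optimum, but only after a Markov chain has mixed. This comparison raises a question: **is a communication protocol necessary to learn the optimal assignment in polynomial time?** It matters because reliance on such protocols is a main obstacle between this theory and real networks (Boursier and Perchet, 2024).

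We show that it is not. The frequency with which an arm is idle is a physical quantity that every player can measure alone, and its logarithm can serve as a price. Players who respond greedily to these prices carry out an auction, although nobody bids and nobody runs it. The prices are measured afresh all the time, so a fault has no shared state to destroy.

**Outline.** Section 2 gives the model and the results, and Section 3 compares them with earlier work. Section 4 describes the algorithm and Section 5 analyzes it. Auxiliary lemmas and lower bounds are proved in the appendices.

## 2 Model and Contributions

There are $M$ players and $T\ge2$ rounds, and $K\ge 2$. In round $t$, an active player $m$ who pulls arm $k$ observes whether she collided. She receives and observes $0$ if she did, and $Y^m_{k,t}\in[0,1]$ otherwise. The reward matrices are independent across rounds, with arbitrary dependence inside a round. We write $\mu^m_k$ for the current mean. We treat two models together.

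* In the **complete model**, which is that of Boursier et al. (2020), there are $K\ge M$ arms and every active player must pull one in every round.
* In the **network model**, the numbers of players and arms are arbitrary. Each player has access to at most $K$ arms, and each arm is accessible to at most $K$ players. Players may stay silent, and matchings may be partial.

Players share the boundaries of the rounds but do not know the round number. Each has a private numbering of her arms. Initially each player is either inactive or active with a blank memory. We allow two kinds of faults.

**Shocks.** A shock hits one player just before some round. It may activate or deactivate her, change all her reward distributions, and overwrite her memory with any values in their allowed ranges. Nobody is told. The shocks are arbitrary but fixed in advance, and $S$ is their number. An arbitrary initial configuration amounts to $M$ shocks in round 1.

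**Jamming.** In round $t$ an adversary jams a set $\mathcal J_t$ of arms. Pulling a jammed arm is indistinguishable from a collision. She may use everything that happened up to round $t-2L$, including the players' memories, where $L$ is the logarithmic parameter below. Let $J=\sum_t|\mathcal J_t|$.

Let $U^\star_t$ be the largest total mean of a matching of the players active in round $t$, ignoring jams. With $R^m(t)$ the reward of player $m$, the regret is
$$R_T=\sum_{t=1}^T U_t^\star-\mathbb E\Big[\sum_{t=1}^T\sum_m R^m(t)\Big].$$
Let $\Delta$ be the smallest positive gap between $U^\star_t$ and the value of a matching, over all rounds, capped at $1$.

**Contributions.** Our algorithm, Idle-Price, has parameters $0<\delta\le\varepsilon\le1/80$ and an integer $L\ge200\ln(MKT)$. Put
$$W=\big\lceil KL^4/(\delta^2\varepsilon^2)\big\rceil .$$
All constants hidden in $O(\cdot)$ are universal.

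**Theorem 1.**

(a) *In both models, Idle-Price satisfies*
$$R_T=O\big(\varepsilon MT+(\delta M+S)\,W+\mathbb E J\big).$$

(b) *If $\varepsilon\le\Delta/(500M)$, the term $\varepsilon MT$ can be replaced by $\delta MT$.*

(c) *Consider the complete model with no faults and a unique optimal matching. Let $\delta=\varepsilon\le c_0\Delta/M$ for a small universal $c_0$. If after $W$ rounds each player commits to the arm she has held most often, then $R_T=O(MW)$.*

To read part (a), take $\delta=\varepsilon$ and let $\tau=MT/S$ be the mean time between two shocks to a player. Tuning $\varepsilon$ gives
$$\frac{R_T}{MT}=\widetilde O\Big(\big(\tfrac KT\big)^{1/4}+\big(\tfrac K\tau\big)^{1/5}\Big)+O\Big(\frac{\mathbb EJ}{MT}\Big).$$
The loss per player therefore vanishes once $T$ and $\tau$ are much larger than $KL^4$ and $o(M)$ arms are jammed per round on average. Some arms may be jammed forever, and in a large network there may be shocks in every round. No assumption is made on ties or gaps. Part (c) gives regret polylogarithmic in $T$ and polynomial in $K$ and $1/\Delta$, when $\varepsilon$ is tuned to the gap.

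The conditions on $\tau$ and $J$ are necessary up to the logarithms, and polynomial time is out of reach for the dynamics behind GoT.

**Proposition 2.** *In the complete model:*

(a) *For $K\ge4$, shocking each player once every $\lfloor K/4\rfloor$ rounds can force $R_T\ge MT/4$ on any algorithm, even a centralized one.*

(b) *If $M=K$ and all rewards equal $1$, every algorithm has $R_T\ge\mathbb EJ$.*

(c) *Let $M=K\ge10$ and $d=\lfloor K/10\rfloor$. Start the GoT Markov chain, with any parameters, from uniformly random arms or with at least $d$ discontent players. With probability at least $1-te^{-0.08d}$, at least $d$ players collide in each of its first $t$ steps.*

## 3 Related Work

**Centralized Variant.** With a controller and no faults, the problem is a combinatorial semi-bandit, and regret $O(M^2K\ln(T)/\Delta)$ is attainable (Kveton et al., 2015).

**Homogeneous Variant.** Encoding bits in collisions is due to Boursier and Perchet (2019). Rosenski et al. (2016) handle arrivals and departures with a global clock. Fan et al. (2025) remove the clock when at most $K/2$ players are active. Like us, they occasionally revisit occupied arms and use repeated pulls before claiming one. Mahesh et al. (2022) treat adversarial collisions. With identical means a player only needs to find a good free arm, so no prices are required.

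**Heterogeneous Variant.** Kalathil et al. (2014) run an auction with communicated bids, and Naparstek and Leshem (2014) encode bids in carrier-sensing backoff times. Tibrewal et al. (2019), who also discuss arrivals and departures, signal estimates through sensing. M-ETC-Elim has regret $O(M^3K\ln(T)/\Delta)$ when the optimum is unique. BEACON (Shi et al., 2021) improves this to $\widetilde O(M^2K\ln(T)/\Delta)$, with worst-case regret $\widetilde O(M\sqrt{KT})$. In a synchronized, fault-free system these protocols have smaller regret than Idle-Price.

GoT adapts the dynamics of Marden et al. (2014) and uses common epochs. Magesh and Veeravalli (2025) make this approach robust to jamming. They assume identifiers, a unique optimum and one-bit communication rounds that cannot be jammed. Their bound charges every round in which some arm is attacked, so a single permanent jammer makes it trivial.

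To our knowledge, Theorem 1 is the first polynomial guarantee for the optimal assignment without a signalling protocol. It is also the first for this problem that is self-stabilizing in the sense of Dijkstra (1974), meaning valid from every initial state.

**Prices.** Our optimality certificate is the $\varepsilon$-complementary slackness of Bertsekas (1988). Lowering the price of unsold goods is the principle of reverse auctions (Bertsekas et al., 1993). Pricing against a slightly reduced capacity appears in congestion control (Gibbens and Kelly, 1999), and Heusse et al. (2005) use idle slots as a common signal for medium access. The new ingredient is a price that can be measured through collisions and whose best responses avoid occupied arms.

## 4 The Idle-Price Algorithm

Set
$$n=\frac{L^2}{\varepsilon^2},\qquad \theta=\frac{\varepsilon^2}{L},\qquad \lambda=\frac{\delta}{KL},\qquad \alpha=\frac{\delta\lambda}{n},$$
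so that $W=\lceil L/\alpha\rceil$. Let $\sigma=1$ in the complete model and $\sigma=0$ in the network model.

**The Index.** For each arm $k$, a player keeps a mean estimate $\hat\mu_k\in[0,1]$ and a discounted count $N_k\in[0,n]$ of the times she found it idle. Its index is
$$I_k=\sigma+\hat\mu_k+\ln(N_k/n).$$
She may hold one arm $h$, her *home*. Her *surplus* is $u=I_h$ if she has a home, and $u=0$ otherwise. A blank memory has $N_k=\hat\mu_k=0$, no home and no probe in progress.

> **Idle-Price (one round, one player)**
>
> 1. Once every $L$ rounds of your own timer, draw a uniform *rest arm*. In the network model, resting means staying silent. Your *base* is your home if you have one, and your rest arm otherwise.
> 2. With probability $\delta/L$, start a *probe* of a uniform target arm, abandoning any current probe.
> 3. Flip a fair coin. If you are probing and it shows heads, *visit* (pull) the target. Otherwise pull your base. A visit is *blocked* if it collides or if the target is your base.
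> 4. Multiply every $N_k$ by $e^{-\alpha}$.
> 5. A probe ends after $L$ rounds. It *succeeds* if its last round is an unblocked visit and at most $L/8$ of its visits were blocked. If a probe of $k$ has just succeeded, with last reward $Y$, set $N_k\leftarrow\min\{n,N_k+1\}$ and $\hat\mu_k\leftarrow(1-\theta)\hat\mu_k+\theta Y$.
> 6. If $I_h<0$, release your home. Then, if a probe of $k$ has just succeeded and $I_k>u+\varepsilon$, take $k$ as your home.

A player with fewer than $K$ arms pads her list with dummy targets, whose visits are silent and blocked. In each round she thus starts a probe of a given arm with probability $\lambda$. Her probing schedule does not depend on her observations, and she ignores all collisions outside visits.

**Why the Logarithm.** Think of $\ln(n/N_k)$ as the price of arm $k$. Discounting raises all prices at the same speed $\alpha$, including that of the player's home, which she never counts as idle. Her ranking of the arms can therefore change only when she finds an arm idle. In particular, she never comes to prefer an arm while somebody else holds it.

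An occupied arm slowly becomes more expensive until its holder leaves. An idle arm becomes cheaper at least of order $1/\delta$ times faster, until somebody takes it or its price reaches zero. Arms with a positive price are thus vacant only an $O(\delta)$ fraction of the time. Together these are approximately the conditions for a competitive equilibrium.

## 5 Analysis of Idle-Price

We may assume $\delta\ge1/T$ and $T>2L$, since otherwise $\delta W\ge T$ and the bounds are trivial. A player's *inputs* are her random draws in steps 1 to 3, which we regard as drawn even when she is inactive. Let $\mathcal F_t$ be generated by the inputs and rewards up to round $t$ and the jammer's private randomness. An argument $t$ refers to the end of round $t$, and a superscript names the player.

For a sequence $x$, write $\langle x\rangle_t=\sum_{r\le t}e^{-\alpha(t-r)}x(r)$, and note that $\langle1\rangle_t\le2/\alpha$. Let $\mathrm{sh}(r)$ be the number of shocks in round $r$. Let $B_t$ be the number of players with a shock in rounds $[t-W,t+1]$. The other active players are *settled* at $t$. Then
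$$\sum_tB_t\le(W+2)S,\qquad \sum_t\langle\mathrm{sh}\rangle_t\le2S/\alpha. \tag{1}$$

### 5.1 Reference Prices

Players probe at different times, and probes disturb what they measure. We compare their counts with a common reference.

For $t>2L$, let $\mathcal P_t$ be the set of active players with no shock in $(t-2L,t]$. The *frozen game* at $t$ replays these $2L$ rounds with the same inputs and jams. Only the players of $\mathcal P_t$ take part, and their homes stay as they were at time $t-2L$.

A *phantom* with its own coins probes arm $k$ during $(t-L,t]$ in the frozen game, without affecting anyone. Its visit is blocked when $k$ is jammed or pulled by a player. Let $v_k(t)$ be its success probability given $\mathcal F_{t-2L}$. Define $\bar N_k(2L)=0$ and
$$\bar N_k(t)=\min\{n,\;e^{-\alpha}\bar N_k(t-1)+\lambda v_k(t)\},\qquad p_k(t)=\varphi(\bar N_k(t)),$$
where $\varphi(x)=\min\{2,\ln(n/x)\}$.

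Appendix A defines an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-1/(MT)$ and proves the following three lemmas. Throughout, $2L<t<T$.

**Lemma 3 (best responses).** *On $\mathcal G$, settled players have distinct homes. For every settled $m$ and each of her arms $k$,*
$$u^m(t)+\varphi(N^m_k(t))\ge\sigma+\mu^m_k-3\varepsilon .$$
*If $k$ is her home, the left side is also at most $\sigma+\mu^m_k+2\varepsilon$.*

**Lemma 4 (prices agree).** *There are $d_k(t)\ge0$ with $2\sum_kd_k(t)\le\varepsilon M+\langle\mathrm{sh}\rangle_t$ such that, on $\mathcal G$, for every settled $m$ and each of her arms $k$,*
$$|\varphi(N^m_k(t))-p_k(t)|\le104\varepsilon+d_k(t).$$

**Lemma 5 (priced arms are held).** *One can choose optimal matchings $\pi^\star_t$ with the following property. Let $H_t$ count the arms of $\pi^\star_{t+1}$ that have $p_k(t)>0$ and are not the home of a settled player. Then for every $T'\le T$, on every outcome,*
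$$\sum_{2L<t<T'}H_t=O\big(\delta MT'+(\delta M+S)W+J\big).$$

### 5.2 Proof of Theorem 1(a)

Work on $\mathcal G$ and fix $t$. Let $G$ be the set of settled players and $G_1\subseteq G$ those with a home. Let $V_t=\sum_{m\in G_1}\mu^m_{h^m}$. We bound in two ways the quantity
$$Q=\sum_{m\in G}u^m(t)+\sum_{k\in\pi^\star_{t+1}(G)}p_k(t).$$

Apply Lemmas 3 and 4 to the edges of $\pi^\star_{t+1}$. Players left unmatched in the network model have $u^m\ge0=\sigma$. This gives
$$Q\ge\sigma|G|+U^\star_{t+1}-B_t-107\varepsilon M-\sum_kd_k(t).$$
Now apply them to the homes, which are distinct. Prices lie in $[0,2]$ and homeless players have zero surplus, so
$$Q\le\sigma|G_1|+V_t+106\varepsilon M+\sum_kd_k(t)+2H_t .$$
Define
$$\Lambda_t=U^\star_{t+1}-V_t+\sigma|G\setminus G_1|+B_t,\qquad \Gamma_t=\langle\mathrm{sh}\rangle_t+2B_t+2H_t.$$
The two bounds on $Q$ yield
$$\Lambda_t\le214\varepsilon M+\Gamma_t. \tag{2}$$

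When computing the expected regret we may replace rewards by their means. In round $t+1$, a player of $G_1$ earns the mean of her home unless she is probing, or her home is jammed, or another player pulls it. Such another player is unsettled, or probing, or resting in the complete model, and she spoils at most one home. The regret of this round is therefore at most
$$\Lambda_t+|\mathcal J_{t+1}|+2\,\#\{\text{settled players probing in round }t+1\}.$$
The last count has expectation at most $\delta M$. The first $2L+1$ rounds and the complement of $\mathcal G$ cost $O(LM)=O(\delta MW)$. By (1) and Lemma 5,
$$\sum_t\Gamma_t=O\big(\delta MT+(\delta M+S)W+J\big).$$
Summing (2) proves part (a). ∎

### 5.3 Proof of Theorem 1(b), Large Gap

The homes of $G_1$ extend to a matching, so $V_t\le U^\star_{t+1}$. If the integer $\sigma|G\setminus G_1|+B_t$ is zero, these homes are themselves a matching. Hence $\Lambda_t$ is either $0$ or at least $\Delta$. Since $214\varepsilon M\le\Delta/2$, inequality (2) improves to $\Lambda_t\le2\Gamma_t$. The rest of the proof is unchanged. ∎

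### 5.4 Proof of Theorem 1(c), Commitment

Assume $W<T$, as the claim is otherwise trivial. Without faults, Section 5.3 gives $\Lambda_t\le4H_t$ on $\mathcal G$. The homes thus form the optimal matching whenever $H_t=0$. By Lemma 5 with $T'=W$, this holds in all but $2L+1+O(\delta MW)$ of the first $W$ rounds. That number is less than $W/2$ for small $c_0$. On $\mathcal G$ every player then commits to her optimal arm, and $R_T\le MW+1$. ∎

## 6 Conclusion

Heterogeneous players can reach a near-optimal assignment in time nearly linear in $K$, and maintain it under churn, memory faults and jamming, by reacting only to how often arms are idle.

The result has limits. The exponent in $K/\varepsilon^4$ may not be optimal: the lower bound for a single player is $K/\varepsilon^2$ (Auer et al., 2002), and our two extra powers come from probing rarely and from leaving arms idle rarely. The constants and logarithms were chosen for the proof, and we have run no experiments. The analysis needs the collision indicator, and it does not cover a jammer who reacts within a single probe.

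## References

* Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
* Bertsekas (1988). The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*
* Bertsekas, Castañon, Tsaknakis (1993). Reverse auction and the solution of inequality constrained assignment problems. *SIAM J. Optim.*
* Bistritz, Leshem (2018). Distributed multi-player bandits: a Game of Thrones approach. *NeurIPS.*
* Bistritz, Leshem (2021). Game of Thrones: fully distributed learning for multiplayer bandits. *Math. Oper. Res.*; arXiv:1810.11162.
* Boursier, Kaufmann, Mehrabian, Perchet (2020). A practical algorithm for multiplayer bandits when arm means vary among players. *AISTATS.*
* Boursier, Perchet (2019). SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS.*
* Boursier, Perchet (2024). A survey on multi-player bandits. *JMLR.*
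* Dijkstra (1974). Self-stabilizing systems in spite of distributed control. *Comm. ACM.*
* Fan, Zhao, Li, Wang (2025). Decentralized asynchronous multi-player bandits. arXiv:2509.25824.
* Gibbens, Kelly (1999). Resource pricing and the evolution of congestion control. *Automatica.*
* Heusse, Rousseau, Guillier, Duda (2005). Idle Sense. *SIGCOMM.*
* Kalathil, Nayyar, Jain (2014). Decentralized learning for multiplayer multiarmed bandits. *IEEE Trans. Inf. Theory.*
* Kveton, Wen, Ashkan, Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS.*
* Magesh, Veeravalli (2025). Heterogeneous multi-player multi-armed bandits robust to adversarial attacks. arXiv:2501.17882.
* Mahesh, Rangi, Xu, Tran-Thanh (2022). Multi-player bandits robust to adversarial collisions. arXiv:2211.07817.
* Marden, Young, Pao (2014). Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.*
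* Naparstek, Leshem (2014). Fully distributed optimal channel assignment for open spectrum access. *IEEE Trans. Signal Process.*
* Rosenski, Shamir, Szlak (2016). Multi-player bandits: a musical chairs approach. *ICML.*
* Shi, Xiong, Shen, Yang (2021). Heterogeneous multi-player multi-armed bandits: closing the gap and generalization. *NeurIPS.*
* Tibrewal, Patchala, Hanawal, Darak (2019). Multiplayer multi-armed bandits for optimal assignment in heterogeneous networks. arXiv:1901.03868.

## A Proofs of the Auxiliary Lemmas

### A.1 Counting Moves

A *move* is a round in which step 6 changes a player's home. It is either a *take*, or a *release* not followed by a take. Let $\mathrm{mv}(r)$ be the number of moves in round $r$.

Fix a player, and put $u=0$ when she is inactive. At the end of every round, $u\in[0,2]$. A probe of her home cannot succeed. So in a round without a shock the index of her home falls by exactly $\alpha$, and $u$ falls by at most $\alpha$. A take adds at least $\varepsilon$. Let $o(r)$ indicate that she has no home. Writing take, release and shock for her indicators, we get
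$$\varepsilon\,\mathrm{take}(r)\le u(r)-u(r-1)+\alpha+2\,\mathrm{shock}(r),$$
$$\mathrm{release}(r)\le o(r)-o(r-1)+\mathrm{take}(r)+\mathrm{shock}(r).$$
For $f\ge0$, summation by parts gives $\sum_{r\le t}e^{-\alpha(t-r)}(f(r)-f(r-1))\le f(t)$. Summing the two inequalities over rounds and players, with and without discount, gives
$$\langle\mathrm{mv}\rangle_t\le\frac{9M+5\langle\mathrm{sh}\rangle_t}{\varepsilon},\qquad \sum_{r\le T'}\mathrm{mv}(r)=O\Big(\frac{\alpha MT'+M+S}{\varepsilon}\Big). \tag{3}$$

### A.2 The Frozen Game

Consider the rounds $(t-L,t]$ and a player of $\mathcal P_t$. She uses at most two rest arms, both drawn after round $t-2L$, and any probe she runs was started after round $t-2L$. The jams are $\mathcal F_{t-2L}$-measurable. Given $\mathcal F_{t-2L}$, the frozen pulls of different players in these rounds are therefore independent.

Let $X^m_k(t)$ indicate that a probe of $k$ by $m$ succeeds in round $t$. Let $\widetilde X^m_k(t)$ indicate the same in the frozen game at $t$. It is $\mathcal F_t$-measurable, and zero if $m\notin\mathcal P_t$.

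**Claim 1.** *For $m\in\mathcal P_t$ and each of her arms $k$,*
$$\big|\mathbb E[\widetilde X^m_k(t)\mid\mathcal F_{t-2L}]-\lambda v_k(t)\big|\le10\varepsilon\lambda v_k(t)+\lambda e^{-L/32}.$$

*Proof.* Condition on $\mathcal F_{t-2L}$ and write $v=v_k(t)$.

If $k$ is the frozen home of $m$, then $\widetilde X^m_k(t)=0$. The phantom is blocked whenever its coin shows heads and hers shows tails. By Hoeffding's inequality, $v\le\mathbb P(\mathrm{Bin}(L,1/4)\le L/8)\le e^{-L/32}$.

Otherwise, let $v'$ be the phantom's success probability given that $m$ starts no probe in $(t-2L,t]$. This event has probability at least $1-2\delta$. Let $v''$ be its success probability when $m$ is deleted. Adding a player can only block more visits, so
$$|v-v'|\le2\delta v''\qquad\text{and}\qquad v\ge(1-2\delta)v'.$$
Her base avoids $k$ throughout $(t-L,t]$ with probability at least $(1-1/K)^2\ge1/4$, so $v''\le4v'$.

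Her own visit is blocked exactly when $k$ is jammed, pulled by another player, or her base. This is the phantom's situation when she does not probe. Hence $\mathbb E\widetilde X^m_k(t)=\lambda(1-\delta/L)^{L-1}v'$, which differs from $\lambda v$ by at most $9\delta\lambda v'\le10\varepsilon\lambda v$. ∎

Call $(k,t)$ *open* if $k$ is nobody's home at time $t-2L$, is not jammed in round $t$, and is jammed in at most $L/8$ rounds of $(t-L,t]$.

**Claim 2.** *If $(k,t)$ is open, then $v_k(t)\ge1/40$.*

*Proof.* At most $K$ players have access to $k$. The phantom succeeds if three independent events occur:

* nobody draws $k$ as a rest arm, which has probability at least $(1-1/K)^{2K}\ge1/16$;
* nobody starts a probe of $k$, which has probability at least $1-2LK\lambda=1-2\delta$;
* the phantom's last coin shows heads.

The product of the three probabilities is at least $1/40$. ∎

To compare the real and frozen games, give each move and shock a *footprint*.

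* For a move in round $s$, it consists of the old home, the new home, and the player's rest arms in rounds $(s,s+2L]$ before her next shock. It has at most 5 arms.
* For a shock in round $s$, it consists of the arms that the player pulls in rounds $(s-L,s+2L)$. It has at most $3L$ arms.

Let $D_k(t)$ be the sum of $e^{-\alpha(t-s)}$ over all moves and shocks, in rounds $s\le t$, whose footprint contains $k$. By (3),
$$\sum_kD_k(t)\le45M/\varepsilon+(25/\varepsilon+3L)\langle\mathrm{sh}\rangle_t. \tag{4}$$

**Claim 3.** *If $s_0\ge2L$ and $m\in\mathcal P_r$ for all $r\in(s_0,t]$, then*
$$\sum_{s_0<r\le t}e^{-\alpha(t-r)}\big|X^m_k(r)-\widetilde X^m_k(r)\big|\le3D_k(t).$$

*Proof.* Suppose $k$ is in no footprint from the rounds $(r-2L,r]$. Then players outside $\mathcal P_r$ do not pull $k$ during $(r-L,r]$. Players in $\mathcal P_r$ make the same visits in both games. Their real and frozen bases can differ only after a move, and then both bases lie in footprints, so neither is $k$. Hence $X^m_k(r)=\widetilde X^m_k(r)$.

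Every discrepancy can thus be charged to a footprint containing $k$, from a round $s$ with $r\in[s,s+2L)$. A discrepancy also requires $m$ to complete a probe in round $r$. Her completions are at least $L$ rounds apart, so each footprint is charged at most twice. Finally, $2e^{2L\alpha}\le3$. ∎

### A.3 The Good Event

Let $\mathcal G$ be the intersection of the following three events.

**(G1) Occupied arms are detected.** *No probe that runs its $L$ rounds without a shock succeeds if some one other player, in each of these rounds, has the target as her home or is probing it.*

Fix players $m\ne j$. Let $\xi_r=1$ if the coin of $m$ shows heads and the coin of $j$ shows a designated face. That face is heads if $j$ is probing the same arm as $m$, and tails otherwise. The $\xi_r$ are independent Bernoulli$(1/4)$ variables. In the situation described, $\xi_r=1$ forces a blocked visit. So (G1) fails with probability at most $M^2Te^{-L/32}$.

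**(G2) Rewards concentrate.** *For every $m$ and $k$, and every maximal period between shocks to $m$, the successive rewards $Y_1,Y_2,\dots$ used to update $\hat\mu^m_k$ satisfy, for all $i$,*
$$\Big|\sum_{l\le i}\theta(1-\theta)^{i-l}(Y_l-\mu^m_k)\Big|\le\varepsilon.$$

Whether a probe succeeds in a round is independent of that round's rewards. The terms are thus martingale differences, which we pad with zeros if the samples run out. Their squared ranges sum to at most $\theta$. By the Azuma–Hoeffding inequality, (G2) fails with probability at most $2MKT^2e^{-2L}$.

**(G3) Counts concentrate.** *For all $m$, $k$ and $2L\le s<t\le T$, put $Z_r=e^{-\alpha(t-r)}\widetilde X^m_k(r)$ and $z_r=\mathbb E[Z_r\mid\mathcal F_{r-2L}]$. Then*
$$\Big|\sum_{s<r\le t}(Z_r-z_r)\Big|\le\varepsilon\sum_{s<r\le t}z_r+\frac{\varepsilon n}{16}.$$

For $Z\in[0,1]$ and $|x|\le1$ we have $e^{xZ}\le1+(x+x^2)Z$. Along each residue class of $r$ modulo $2L$, the process $\exp(x\sum(Z_r-z_r)-x^2\sum z_r)$ is therefore a supermartingale. Take $x=\pm\varepsilon$. Except with probability $2e^{-L/32}$, the deviation within the class is at most $\varepsilon\sum z_r+L/(32\varepsilon)$. Adding the $2L$ classes gives the stated bound. So (G3) fails with probability at most $2MKT^3e^{-L/32}$.

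Since $e^{-L/32}\le(MKT)^{-6}$, we conclude that $\mathbb P(\mathcal G^c)\le5(MKT)^{-3}\le1/(MT)$.

### A.4 Proof of Lemma 3

*Distinct homes.* The index of a home is at most 2 and falls by $\alpha$ per round. A settled player thus took her current home at most $2/\alpha$ rounds ago. As $W\ge2/\alpha+L+1$, she did so through a complete probe with no shock.

Suppose settled players $j$ and $m$ share the home $k$, and $j$ took it no later than $m$. Throughout the probe by which $m$ took $k$, player $j$ was probing $k$ or had it as her home. This contradicts (G1).

*Indices.* We claim that a settled player has $I_k\le u+\varepsilon$ for all $k$. If no probe of $k$ has succeeded since her last shock (or since the start), then $N_k\le ne^{-\alpha W}\le ne^{-L}$, so $I_k<0\le u$. Otherwise, step 6 enforced the inequality at the latest success. In each later round $I_k$ fell by exactly $\alpha$, while $u$ fell by at most $\alpha$.

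*Means.* If $N_k\ge ne^{-2}$, then at least $ne^{-2}-ne^{-L}\ge n/10$ probes of $k$ have succeeded since her last shock (or since the start). By (G2),
$$|\hat\mu_k-\mu^m_k|\le\varepsilon+(1-\theta)^{n/10}\le\varepsilon+e^{-L/10}\le2\varepsilon.$$
In this case $I_k=\sigma+\hat\mu_k-\varphi(N_k)$, and the lower bound follows from the claim. If $N_k<ne^{-2}$, it follows from $\varphi(N_k)=2$ and $u\ge0$.

For her home, $u=I_h\ge0$ forces $N_h\ge ne^{-2}$. Hence $u+\varphi(N_h)=\sigma+\hat\mu_h\le\sigma+\mu^m_h+2\varepsilon$. ∎

### A.5 Proof of Lemma 4

Let $m$ be settled at $t$, and put $s_0=2L+\max\{0,t-W\}$. Then $m\in\mathcal P_r$ for all $r\in(s_0,t]$. For $s\in[s_0,t]$, let
$$F_s=\sum_{s<r\le t}e^{-\alpha(t-r)}\lambda v_k(r).$$
We have $(2\lambda/\alpha)e^{-L/32}=(2n/\delta)e^{-L/32}\le\varepsilon n/4$. Claim 1, (G3) and Claim 3 then give
$$\Big|\sum_{s<r\le t}e^{-\alpha(t-r)}X^m_k(r)-F_s\Big|\le12\varepsilon F_s+\varepsilon n+3D_k(t). \tag{5}$$

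By induction, a recursion $y(r)=\min\{n,e^{-\alpha}y(r-1)+x(r)\}$ has the solution
$$y(t)=\min_{s_0\le s\le t}\Big\{e^{-\alpha(t-s)}c_s+\sum_{s<r\le t}e^{-\alpha(t-r)}x(r)\Big\},$$
where $c_{s_0}=y(s_0)$ and $c_s=n$ for $s>s_0$. Let $A^m_s$ and $\bar A_s$ be the expressions in braces for $N^m_k$ and $\bar N_k$.

Their first terms agree for $s>s_0$. For $s=s_0$ they differ by at most $\varepsilon n$:

* If $t>W$, both are at most $ne^{-\alpha(W-2L)}\le ne^{-L/2}$.
* If $t\le W$, player $m$ started blank and has had no shock, so $N^m_k(2L)\le2$, while $\bar N_k(2L)=0$.

By (5), $|A^m_s-\bar A_s|\le12\varepsilon\bar A_s+2\varepsilon n+3D_k(t)$ for every $s$. Taking minima, and using $12\varepsilon<1$ and $\bar N_k\le n$, we obtain
$$|N^m_k(t)-\bar N_k(t)|\le14\varepsilon n+3D_k(t).$$
The function $\varphi$ is $(e^2/n)$-Lipschitz on $[0,n]$, so the lemma's inequality holds with $d_k(t)=23D_k(t)/n$. The bound on $\sum_kd_k(t)$ follows from (4), since $n=L^2/\varepsilon^2$ and $L\ge200$. ∎

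### A.6 Proof of Lemma 5

*Choice of matchings.* We first choose optimal matchings that together use at most $M+S$ arms. Give inactive players zero means. In the network model, also give each player a private dummy arm of mean zero. All players can then be matched.

Process the shocks one at a time. Let $\pi$ and $\pi'$ be optimal before and after a shock to $m$. Their symmetric difference consists of alternating cycles and paths, each of which can be switched separately. On a component that avoids $m$, optimality of both matchings forces equal weights, so we may take $\pi'=\pi$ there. The remaining component introduces at most one new arm.

*Open pairs.* Fix $k$ and recall that $\alpha n=\delta\lambda$. In any round $\bar N_k$ decreases by at most $\delta\lambda$. If $(k,t)$ is open, Claim 2 gives
$$e^{-\alpha}\bar N_k(t-1)+\lambda v_k(t)\ge\bar N_k(t-1)+\lambda/80.$$
So in an open round $\bar N_k$ does not decrease, and it increases by at least $\lambda/80$ if $p_k(t)>0$. Since $0\le\bar N_k\le n$, over the rounds $2L<t<T'$ we have
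$$\#\{t:(k,t)\text{ open},\ p_k(t)>0\}\le80\delta\,\#\{t:(k,t)\text{ not open}\}+80\delta/\alpha.$$

At most $MT'$ pairs fail to be open because of a home. Each jam lies in $L$ windows, so at most $J+8J$ pairs fail because of jamming. Summing over the at most $M+S$ relevant arms, open pairs contribute at most
$$80\delta(MT'+9J)+80(M+S)\delta/\alpha$$
to $\sum_tH_t$.

*Other pairs.* Every other pair counted by $H_t$ falls into one of three classes.

* It fails to be open because of jamming. There are at most $9J$ such pairs.
* The arm is the home of an unsettled player. There are at most $\sum_tB_t$ such pairs.
* The arm was a home at time $t-2L$ and is not one at time $t$. Each move or shock accounts for at most $2L$ such pairs.

We conclude with (1) and (3), using $L\alpha/\varepsilon\le\delta$ and $L/\varepsilon\le\delta W$. ∎

## B Proof of Proposition 2

**(a)** At the start of each block of $\lfloor K/4\rfloor$ rounds, give each player an independent uniform secret arm. It pays her 1, and all other arms pay her 0. The optimum is the number of distinct secret arms, whose expectation is at least $M-\binom M2/K\ge M/2$.

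Fix a player and all randomness other than her current secret arm. Until she first pulls that arm, her pulls do not depend on which arm it is. She therefore finds it within the block with probability at most $1/4$. The expected regret is at least $M/4$ per round, and some fixed choice of the secret arms gives $R_T\ge MT/4$.

**(b)** The optimum is $K$, and the reward in round $t$ is at most $K-|\mathcal J_t|$.

**(c)** We use two features of the GoT chain (Bistritz and Leshem, 2021, Equations (6) and (8) of the arXiv version). Discontent players pull independent uniform arms, and a player who collides becomes discontent.

Suppose that in some step $d$ players pull independent uniform arms, and condition on the pulls of the other $K-d$. If those occupy fewer than $K-2d$ arms, more than $d$ of them collide.

Otherwise, reveal the $d$ uniform pulls one at a time. With probability at least $(K-3d)/K\ge0.7$, each lands on an occupied arm that none of the earlier ones has hit. Each such hit makes two further players collide. By the Azuma–Hoeffding inequality there are at least $d/2$ hits, except with probability $e^{-0.08d}$.

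In both cases at least $d$ players collide, and they pull uniform arms in the next step. A union bound over $t$ steps completes the proof. ∎
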